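# Closed-form inequalities for conic quadratic optimization with indicators and bounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Nested square roots describe the convex hull of a diagonal conic quadratic constraint with indicators when the continuous variables have no upper bounds. We ask what such formulas can achieve once bounds are present. We introduce an SOCP-representable inequality for each ordered forest on the variables. These inequalities recover the convex envelope, measured from its minimum value, within a factor $1+\ln 4<2.39$ at every point and in every dimension. The inequalities of Gómez correspond to forests of paths, and we show that their worst-case factor with $n$ indicators is $\Theta(\sqrt{\log n})$. Some loss is unavoidable: with three or more indicators (four if the constant term vanishes), no finite list of expressions in radicals gives the envelope.

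**Keywords** Conic quadratic optimization · Indicator variables · Convex envelopes · Approximation guarantees · Solvability by radicals

## 1 Introduction

Let $N=\{1,\dots,n\}$, $\sigma\ge0$ and $c_i>0$ for $i\in N$. This paper concerns the set

$$Z_\sigma=\Big\{(x,y,t)\in\{0,1\}^N\times\mathbb R^N\times\mathbb R:\ \sqrt{\sigma^2+\sum_{i\in N}(c_iy_i)^2}\le t,\ \ 0\le y\le x\Big\},$$

which models the risk term in mean-risk problems with fixed charges or cardinality limits. Its convex hull is the epigraph of a convex function $F\ge\sigma$ on $\mathcal D=\{(x,y):0\le y\le x\le1\}$. We call $F$ the *envelope*.

Polymatroid inequalities describe the hull of the binary restriction $y=x$ [5]. Atamtürk and Gómez [3] add continuous variables that are not linked to the binary ones. For $Z_\sigma$ itself, Atamtürk and Jeon [4] obtain three classes of inequalities by lifting.

The closest work is that of Gómez [10]. He proves that if $y_i\le x_i$ is relaxed to $y_i(1-x_i)=0$, then the hull is given by one nested square-root inequality per permutation of $N$. Adding such expressions over the blocks of an ordered partition, he obtains inequalities for $Z_\sigma$ [10, (14)]. They are exact for $n=2$ and $\sigma=0$, and they close almost the whole gap in his experiments over $Z_\sigma$ with $n$ up to 500.

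These results suggest a question: *how close to $\operatorname{conv}(Z_\sigma)$ can nested square roots come?* We know of no earlier dimension-free guarantee for a finite family of explicit inequalities for $Z_\sigma$, and of no obstruction to an exact formula. Say that a family of valid inequalities $\sigma+g(x,y)\le t$ *has factor $\gamma$* if $F-\sigma\le\gamma\max g$ on $\mathcal D$. We prove the following.

1. A new family, the *forest inequalities*, has factor $1+\ln4$ for all $n$, $\sigma$ and $c$ (Theorem 1). Each inequality needs $n$ three-dimensional cones, as do those of [10]. The constant cannot be lowered below $\sqrt{8/3}>1.63$ (Proposition 4).
2. The worst-case factor of the inequalities of [10] is $\Theta(\sqrt{\log n})$ (Theorem 2 and Proposition 4). For the three classes of [4] together it is $\Omega(n^{1/4})$.
3. If $\sigma>0$ and $n\ge3$, or if $\sigma=0$ and $n\ge4$, then $F$ has no expression in radicals, even piecewise (Theorem 3).

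Three of our tools come from elsewhere. Lemma 1 uses the uncrossing argument for submodular functions [6, 12]. Random dyadic grids are standard in approximation algorithms and harmonic analysis [2, 9, 13]. Galois obstructions in geometric optimization go back to Bajaj [7]. In particular, the degree-eight problem that we find inside $F$ is a shortest-path problem for which Ardila, Owen and Sullivant [1] obtained the group $S_8$ by computer. We give a proof by hand in the form needed here.

Section 2 derives an upper bound on $F$. Section 3 introduces the forest inequalities and proves the main result. Section 4 treats the earlier inequalities and the worst-case instances. Section 5 rules out exact formulas, and Section 6 concludes.

**Notation** We write $z_i=c_iy_i$ throughout, $z_S$ for a subvector, and $\|\cdot\|$ for the Euclidean norm. A point of $\mathcal D$ is *generic* if $0<y_i<x_i<1$ for all $i$ and the $x_i$ are distinct.

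## 2 Study of the envelope

The function $F$ is closed, convex and finite on a polytope, hence continuous [14, Theorem 10.2]. It is also 1-Lipschitz in $\sigma$. It therefore suffices to prove our guarantees for $\sigma>0$ at generic points, and we assume both conditions in this section.

### 2.1 Evaluating the envelope

Index the variables so that $x_1>\dots>x_n$. Put $x_0=1$, $x_{n+1}=0$ and $\lambda_k=x_k-x_{k+1}$. Consider the problem

$$\min\Big\{\sum_{k=0}^n\lambda_k\tau_k:\ \sum_{k\ge i}\lambda_kY_{ik}=z_i,\ \ 0\le Y_{ik}\le c_i\ \ (1\le i\le k\le n)\Big\},\qquad \tau_k:=\sqrt{\sigma^2+\sum_{i=1}^kY_{ik}^2}.\tag{1}$$

**Lemma 1** *Problem (1) has value $F(x,y)$ and a unique solution. The multipliers $b_i$ of its equations are positive, and*

$$Y_{ik}=\min\{c_i,b_i\tau_k\},\qquad \sigma=\tau_0<\tau_1<\dots<\tau_n,\qquad \theta_i:=c_i/b_i>\tau_i.\tag{2}$$

*Proof* The value $F(x,y)$ is the least average of $\sqrt{\sigma^2+\|z\|^2}$ over representations of $(x,y)$ as a convex combination of points of $\mathcal D$ with binary $x$. By convexity, one point for each support $S$ of the binary vector suffices. Among these optimal representations, which form a compact set, choose one maximizing the average of $|S|^2$.

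Suppose two incomparable supports have positive weight. Move equal weight from the two points to their componentwise minimum and maximum. This preserves $(x,y)$ and the sum of the two values of $\|z\|^2$, and it does not bring those values closer together. By concavity the cost does not increase, while the average of $|S|^2$ does. After merging points with equal support we have a contradiction.

The supports thus form a chain. The marginals $x$ force weight $\lambda_k$ on $\{1,\dots,k\}$, which gives (1). Its objective is strictly convex, so the solution is unique.

Since $z_i>0$, the KKT conditions read $b_i>0$ and $Y_{ik}=\min\{c_i,b_i\tau_k\}$. Hence $q_k(\tau_k)=1$, where

$$q_k(\tau)=\sigma^2/\tau^2+\sum_{i=1}^k\min\{b_i,c_i/\tau\}^2 .\tag{3}$$

This function is strictly decreasing in $\tau$ and strictly increasing in $k$, so the $\tau_k$ increase strictly. Finally, $\theta_i\le\tau_i$ would give $Y_{ik}=c_i$ for all $k\ge i$, and then $y_i=x_i$. □

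### 2.2 An upper bound

Variable $i$ reaches its upper bound when $\tau_k$ reaches $\theta_i$. We call the order of nondecreasing $\theta_i$, with ties broken arbitrarily, the *saturation order*. Both of our guarantees follow from the next bound.

**Proposition 1** *Relabel the variables in saturation order, and let $\rho_j=\sqrt{\sigma^2+\sum_{l=1}^jc_l^2}$. For all $0=p_0\le p_1\le\dots\le p_n$,*

$$F(x,y)-\sigma\le\frac{p_n}2+\sum_{i\in N}\frac{z_i^2}{2\ell_i},\qquad\text{where }\ \ell_i=\min_{0\le j<i}\{\rho_jx_i+p_i-p_j\}.\tag{4}$$

*Proof* We keep the labels of Lemma 1 in this proof, with $\rho$, $p$ and $\ell$ attached to their variables. Add an index $0$, first in both orders, with $c_0=\theta_0=Y_{0k}=\sigma$ and $b_0=1$. For $0\le j\le k$ let

$$u_{jk}=Y_{jk}/\tau_k=\min\{b_j,c_j/\tau_k\}.$$

Then $u_{jj}=b_j$, $u_{jk}$ is nonincreasing in $k$, and $\sum_{j\le k}u_{jk}^2=1$. Therefore the numbers $\pi_{ji}=u_{j,i-1}^2-u_{ji}^2$, for $0\le j<i$, are nonnegative and satisfy

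$$\sum_{j<i}\pi_{ji}=b_i^2,\qquad\sum_{i>j}\pi_{ji}=b_j^2-u_{jn}^2.\tag{5}$$

Let $a_i=\sum_{j<i}c_j(u_{j,i-1}-u_{ji})$. Since $u_{jk}<b_j$ implies $Y_{jk}=c_j$, we have

$$\tau_k=\sum_{j\le k}u_{jk}Y_{jk}=\sum_{j\le k}b_jY_{jk}-\sum_{j\le k}c_j(b_j-u_{jk})=\sum_{j\le k}b_jY_{jk}-\sum_{i=1}^ka_i .$$

Multiplying by $\lambda_k$ and summing gives

$$F(x,y)-\sigma=\sum_{i\in N}(b_iz_i-a_ix_i).\tag{6}$$

Next we show that $\rho_j\le\theta_j$. Let $k$ be the last index with $\tau_k\le\theta_j$. Every $l\geq 0$ with $\theta_l\le\theta_j$ satisfies $l\le k$ by (2), and $c_l/\theta_j\le u_{lk}$. Summing squares proves the claim. As $u_{j,i-1}+u_{ji}\le2b_j$, it follows that

$$2a_i\ge\sum_{j<i}\pi_{ji}\theta_j\ge\sum_{j<i}\pi_{ji}\rho_j .$$

If $\pi_{ji}>0$, then $\theta_j<\tau_i<\theta_i$. In that case $j$ precedes $i$ in saturation order, so $\ell_i\le\rho_jx_i+p_i-p_j$. Using (5) and $p_0=0$, we obtain

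$$\sum_{i\in N}b_i^2\ell_i\le\sum_{j<i}\pi_{ji}(\rho_jx_i+p_i-p_j)\le2\sum_{i\in N}a_ix_i+\sum_{j\in N}u_{jn}^2p_j\le2\sum_{i\in N}a_ix_i+\max_jp_j.$$

Substitute this in (6) and use $b_iz_i-b_i^2\ell_i/2\le z_i^2/(2\ell_i)$. □

## 3 Forest inequalities

### 3.1 Valid inequalities for $Z_\sigma$

For $h,v,z\ge0$ let $\Gamma(h,v,z)=\sqrt{(h+v)^2+z^2}-h$. This function is nonincreasing in $h$ and nondecreasing in $v$, and

$$v\le\Gamma\le\sqrt{v^2+z^2},\qquad(\Gamma-v)(2h+\Gamma+v)=z^2.\tag{7}$$

An *ordered forest* is a rooted forest in which the roots, and the set $\operatorname{ch}(i)$ of children of each vertex $i$, are ordered from left to right. If neither of two distinct vertices is an ancestor of the other, then one of them lies *to the left* of the other.

**Definition 1** Given an ordered forest $T$ on a subset of $N$, define

$$\sigma_i=\sqrt{\sigma^2+\sum_{j\text{ left of }i}c_j^2},\qquad g_i=\Gamma\Big(\sigma_ix_i,\sum_{j\in\operatorname{ch}(i)}g_j,\ z_i\Big),\qquad g_T(x,y)=\sum_{i\text{ root}}g_i .$$

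The *forest inequality* of $T$ is

$$\sigma+g_T(x,y)\le t.\tag{8}$$

**Example 1** For the tree with root 1 and children 2, 3, inequality (8) reads

$$\sigma(1-x_1)+\sqrt{(\sigma x_1+g_2+g_3)^2+z_1^2}\le t,$$

where $g_2=\sqrt{\sigma^2x_2^2+z_2^2}-\sigma x_2$ and $g_3=\sqrt{(\sigma^2+c_2^2)x_3^2+z_3^2}-x_3\sqrt{\sigma^2+c_2^2}$. □

By monotonicity, (8) holds at a point of $\mathcal D$ if and only if there are $t_i\ge0$ with

$$\Big\|\Big(\sigma_ix_i+\sum_{j\in\operatorname{ch}(i)}t_j,\ z_i\Big)\Big\|\le t_i+\sigma_ix_i\quad\text{for all }i,\qquad\sigma+\sum_{i\text{ root}}t_i\le t.$$

Thus (8) is convex, and is represented with one three-dimensional cone per vertex.

**Proposition 2** *Every forest inequality is valid for $Z_\sigma$.*

*Proof* Fix $(x,y,t)\in Z_\sigma$, and let $N_i$ consist of $i$ and its descendants. We show by induction from the leaves that $g_i\le\Gamma(\sigma_i,0,\|z_{N_i}\|)$.

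Let $j_1,\dots,j_m$ be the children of $i$ in order, and put $s_l^2=\sigma_i^2+\sum_{k\le l}\|z_{N_{j_k}}\|^2$. Since $0\le z\le c$, we have $\sigma_{j_l}\ge s_{l-1}$. The induction hypothesis then gives $g_{j_l}\le s_l-s_{l-1}$, so $\sum_lg_{j_l}\le s_m-\sigma_i$.

If $x_i=0$, then $z_i=0$ and $g_i=\sum_lg_{j_l}$. If $x_i=1$, then $g_i\le\sqrt{s_m^2+z_i^2}-\sigma_i$. The claim follows in both cases. The same telescoping over the roots yields $\sigma+g_T\le\sqrt{\sigma^2+\|z\|^2}\le t$. □

**Remark 1 (Connections with previous work)** Call $T$ a *path forest* if every vertex has at most one child. A single path gives the inequality [10, (6)] for the unbounded set. Path forests give the family [10, (14)], and forests without edges give [10, (15)]. Both operations in Definition 1, nesting and adding, are therefore due to Gómez. The new ingredient is to alternate them to arbitrary depth. □

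### 3.2 Separation

Let $\sigma>0$, let $(x,y)$ be generic, and label the variables in saturation order. Algorithm 1 assigns to each $i$ an index $j(i)<i$. For $0\le r\le s\le n$ it builds a forest $T(r,s)$ on

$$S(r,s)=\{i\in N:\ r\le j(i),\ i\le s\}$$

together with a value $V(r,s)$. We set $T(r,r)=\emptyset$, $V(r,r)=0$ and $\psi_0=0$.

**Algorithm 1** For $s=1,\dots,n$:

1. Choose $j(s)\in\arg\min_{0\le j<s}\{\rho_jx_s-2\psi_j\}$ and put $h_s=\rho_{j(s)}x_s$.
2. For $r=s-1,\dots,0$, form one candidate for each pair $(k,k')$ with $r\le k<s$, $r<k'\le s$ and $k'-k\in\{0,1\}$:
   - Place $T(r,k)$ to the left of $T(k',s)$, and set $v=V(r,k)+V(k',s)$.
   - For each remaining $i\in S(r,s)$ in turn, make $i$ the parent of all current roots and replace $v$ by $\Gamma(h_i,v,z_i)$.

   Let $T(r,s)$ be a candidate with the largest final $v$, and let $V(r,s)$ be that value.
3. Put $\psi_s=V(0,s)$.

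Return $T=T(0,n)$.

Given the saturation order, which is read from the solution of (1), the algorithm uses $O(n^4)$ arithmetic operations, comparisons and square roots.

**Proposition 3** *Algorithm 1 has the following properties.*

1. $g_T(x,y)\ge\psi_n$.
2. *For $r\le s$, $0\le V(r,s)\le\psi_s-\psi_r$. Moreover $d_i:=\psi_i-\psi_{j(i)}>0$ for all $i\in N$.*
3. *For $r\le k<s$,*
$$V(r,s)-V(r,k)-V(k+1,s)\ge\sum_{i:\ r\le j(i)\le k<i\le s}\frac{z_i^2}{2(h_i+\psi_s-\psi_r)}.$$

*Proof* 1. A vertex $l$ is placed to the left of $i$ only when $l\le k\le k'\le j(i)$. Hence $\sigma_ix_i\le h_i$ in $T$, and the claim follows from the monotonicity of $\Gamma$.

2. The upper bound is an equality if $r=0$ or $r=s$. Otherwise, the candidate $k=k'=r$ for the pair $(0,s)$ gives $\psi_s\ge\psi_r+V(r,s)$. Each update strictly increases $v$, and $i\in S(j(i),i)$. Thus $d_i\ge V(j(i),i)>0$.

3. The sum runs over the remaining vertices of the candidate $(k,k+1)$. All values of $v$ for this candidate are at most $V(r,s)\le\psi_s-\psi_r$. By (7), the update for $i$ increases $v$ by at least the corresponding summand. □

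### 3.3 Strength of the forest inequalities

**Theorem 1** *For all $n$, $\sigma\ge0$, $c>0$ and $(x,y)\in\mathcal D$,*

$$\max_Tg_T(x,y)\ \le\ F(x,y)-\sigma\ \le\ (1+\ln4)\max_Tg_T(x,y),$$

*where $T$ ranges over the ordered forests on $N$. If $\sigma>0$ and $(x,y)$ is generic, the upper bound holds with the forest returned by Algorithm 1.*

The proof compares the algorithm with a random hierarchy of intervals. Draw $U$ uniformly from $[0,1)$ and take a uniformly shifted grid on $\mathbb R$ of mesh $2^U$. Obtain finer grids by bisection. Obtain coarser grids by repeatedly deleting the odd or the even points, according to a fair coin. Given $U$, the grid of each mesh $2^{k+U}$, $k\in\mathbb Z$, is uniformly shifted. The half-open intervals between consecutive points of a grid are called *cells*.

**Lemma 2** *Let $J$ be the smallest cell containing two given points at distance $d>0$. For every $h\ge0$,*

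$$\mathbb E\,\frac1{h+|J|}\ge\frac1{(h+2d)\ln4}.$$

*Proof* Put $\eta=d/|J|$. Given $U$, we have $|J|\le\lambda$ with probability $(1-d/\lambda)^+$ for each mesh $\lambda$. Also $\eta^m=(1-2^{-m})\sum_{\lambda\ge|J|}(d/\lambda)^m$ for $m\ge1$, where the sum is over meshes. Averaging over $U$ gives

$$\mathbb E\,\eta^m=\frac{1-2^{-m}}{\ln2}\int_0^1s^{m-1}(1-s)\,ds .$$

Thus $\mathbb E\eta=1/(4\ln2)$ and $\mathbb E\eta^2=1/(8\ln2)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\frac1{h+|J|}\ge\frac{(\mathbb E\eta)^2}{\mathbb E[\eta^2(h+|J|)]}=\frac{(\mathbb E\eta)^2}{h\,\mathbb E\eta^2+d\,\mathbb E\eta}=\frac1{(h+2d)\ln4}.\qquad\square$$

*Proof of Theorem 1* The first inequality follows from Proposition 2 and the convexity of $g_T$. For the second, continuity lets us assume that $\sigma>0$ and that $(x,y)$ is generic.

Run Algorithm 1. The sequence $\psi$ is nondecreasing by Proposition 3, so Proposition 1 applies with $p=2\psi$. The choice of $j(i)$ gives $\ell_i=h_i+2d_i$, and therefore

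$$F(x,y)-\sigma\le\psi_n+\sum_{i\in N}\frac{z_i^2}{2(h_i+2d_i)}.\tag{9}$$

For a cell $J$, put $V(J)=V(r,s)$ if $\{j:\psi_j\in J\}=\{r,\dots,s\}$, and $V(J)=0$ if this set is empty. Let $J_i$ be the smallest cell containing $\psi_{j(i)}$ and $\psi_i$. If $J'$ and $J''$ are the halves of $J$, part 3 of Proposition 3 gives

$$V(J)-V(J')-V(J'')\ge\sum_{i:\,J_i=J}\frac{z_i^2}{2(h_i+|J|)}.$$

(If one half contains no $\psi_j$, both sides vanish.)

Almost surely some cell contains $[0,\psi_n]$. Sum the last inequality over that cell and all its subcells of length at least $\min_id_i$. The left sides telescope and $V\ge0$, so

$$\psi_n\ge\sum_{i\in N}\frac{z_i^2}{2(h_i+|J_i|)}.$$

Take expectations and apply Lemma 2. The sum in (9) is then at most $\psi_n\ln4$. Since $\psi_n\le g_T(x,y)$, the theorem follows. □

**Remark 2** Consider minimizing $\varphi(x,y)+t$ with $\varphi\ge0$, under arbitrary side constraints on $(x,y)$. By Theorem 1, the bound from the forest inequalities is at least $1/(1+\ln4)$ times the bound from $\operatorname{conv}(Z_\sigma)$. No such ratio is implied when $\varphi$ takes negative values. □

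## 4 Strength of the earlier inequalities

### 4.1 An upper bound for path forests

**Theorem 2** *Let $\mu=\min\{n,\ 3+\log_2(\|c\|/\min_ic_i)\}$. For all $\sigma\ge0$ and $c>0$, the inequalities of path forests have factor $37\sqrt{2+\log_2\mu}$.*

In particular, the factor is $O(\sqrt{\log\log n})$ when the ratios $c_i/c_j$ are polynomially bounded. We have not optimized the constant.

*Proof* As before, assume $\sigma>0$, take a generic point, and label the variables in saturation order. Now let $\psi_j$ be the largest value of $g_T$ over path forests on $\{1,\dots,j\}$, with $\psi_0=0$. Write $P=\psi_n$.

Append a path on $\{j+1,\dots,k\}$ to the right of a forest attaining $\psi_j$. If $v>0$ is the value at its root, then $\psi_k\ge\psi_j+v$. By (7), $2v\ge\sum_{i=j+1}^kz_i^2/(\rho_jx_i+v)$. Hence $\psi$ is increasing, and for all $j$ and $\Delta>0$,

$$\sum_{i>j:\ \psi_i\le\psi_j+\Delta}\frac{z_i^2}{\rho_jx_i+\Delta}\le2\Delta.\tag{10}$$

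Split $\{0,\dots,n-1\}$ into nonempty consecutive classes $C_1,\dots,C_R$ according to the value of $\lfloor\log_2\rho_j\rfloor$, and let $k_r=\max C_r$. Since $\rho_n/\rho_1\le\|c\|/\min_ic_i$, we have $R\le\mu$.

Put $L=2+\log_2\mu$, and choose an integer $q$ with $K:=2^q\in[4\sqrt L,8\sqrt L]$. Define

$$(j_r,\Delta_r)=\begin{cases}(0,\ P)&\text{if }r\le q+1,\\ (k_{r-q-1},\ \psi_{k_r}-\psi_{k_{r-q-1}}+P/R)&\text{if }r>q+1.\end{cases}$$

Then $\sum_r\Delta_r\le(2q+3)P$. For $j\in C_r$ we have $\psi_j-\psi_{j_r}\le\Delta_r$, and also $\rho_{j_r}\le\rho_j/K$ if $r>q+1$.

We apply Proposition 1 with

$$p_i=K\psi_i+2\sum_{r:\,k_r<i}\Delta_r,\qquad\text{so that}\qquad p_n\le(K+4q+6)P.$$

For each $i$, let $j\in C_r$ attain the minimum defining $\ell_i$, and put $d=\psi_i-\psi_j$. We bound $\sum_iz_i^2/\ell_i$ in three cases.

• *Suppose $i\le k_r$.* Then $\rho_{i-1}\le2\rho_j$, so $2\ell_i\ge\rho_{i-1}x_i+\psi_i-\psi_{i-1}$. By (10), $z_i^2/\ell_i\le4(\psi_i-\psi_{i-1})$. These indices contribute at most $4P$.

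• *Suppose $i>k_r$ and $d\le\Delta_r$.* Then $\psi_i\le\psi_{j_r}+2\Delta_r$ and $\ell_i\ge\rho_{j_r}x_i+2\Delta_r$. By (10), the indices with a given $r$ contribute at most $4\Delta_r$. The total is at most $(8q+12)P$.

• *Suppose $i>k_r$ and $d>\Delta_r$.* Then $r>q+1$, and $m_i:=\rho_{j_r}x_i+\psi_i-\psi_{j_r}$ satisfies

$$P/R<m_i\le\rho_jx_i/K+2d\le2\ell_i/K.$$

The indices with $m_i>P$ satisfy $\sigma x_i+P\le2m_i$. For them, (10) with $j=0$ and $\Delta=P$ gives $\sum z_i^2/m_i\le4P$.

Every other index has $m_i\in(\lambda/2,\lambda]$ for some $\lambda=2^{-k}P$ with $0\le k<\log_2R$. For fixed $k$, divide these indices into $2^k$ groups according to $\lfloor\psi_{j_r}/\lambda\rfloor$. In each group apply (10) with the least $j_r$ of the group and $\Delta=2\lambda$. This gives $\sum z_i^2\le12\lambda^2$, hence $\sum z_i^2/m_i\le24\lambda$.

Each of the at most $L-1$ values of $k$ thus contributes at most $24P$. Altogether $\sum z_i^2/m_i\le24LP$ in this case, and $\sum z_i^2/\ell_i\le48LP/K$.

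Adding the three cases, (4) yields

$$2(F-\sigma)\le(K+48L/K+12q+22)P.$$

Since $K+48L/K\le16\sqrt L$ and $q\le3+\log_2\sqrt L\le3\sqrt L$, the right side is at most $74\sqrt L\,P$. □

### 4.2 Worst-case instances

One construction gives all our lower bounds. Take intervals $I_i=\{l_i,\dots,r_i\}$ of positive integers, a vector $z\in[0,1]^N$ and a number $M\ge1$. Set

$$\sigma=0,\qquad c_i=M^{2r_i},\qquad x_i=M^{1-2l_i},\qquad y_i=z_i/c_i .$$

Then $(x,y)\in\mathcal D$. Call a forest *separated* if $r_j<l_i$ whenever $j$ is to the left of $i$. Let $\nu(T)$ be the value obtained in Definition 1 when every $\sigma_ix_i$ is replaced by $0$.

**Lemma 3**

1. *If $b\ge0$ and $\sum_{i:k\in I_i}b_i^2\le1$ for all $k$, then $F(x,y)\ge b'z-n^2/M$.*
2. *From every forest $T$ one can delete vertices, putting their children in their place, to obtain a separated forest $\hat T$ with $g_T(x,y)\le\nu(\hat T)+n/M$.*

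*Proof* 1. It suffices to show that $t\ge\sum_ib_ic_iy_i-n\sum_iM^{2l_i-2}x_i$ is valid for $Z_0$. This is clear at $x=0$. At any other point of $Z_0$, let $k$ be the largest $l_i$ with $x_i=1$. The terms $b_ic_iy_i$ with $k\in I_i$ sum to at most $t$, by the Cauchy–Schwarz inequality. Every other nonzero term has $r_i<k$ and is at most $M^{2k-2}$.

2. Delete each $i$ that has a vertex $j$ to its left in $T$ with $r_j\ge l_i$. Such an $i$ has $\sigma_ix_i\ge M$. By (7), $g_i$ exceeds the sum over its children by at most $1/M$. At the other vertices use $\Gamma(h,v,z)\le\sqrt{v^2+z^2}$, whose right side is nondecreasing and 1-Lipschitz in $v$. □

**Proposition 4** *Let $\sigma=0$.*

1. *For each $n=2^L-1$ there is a vector $c$ for which path forests have no factor below $\frac12\sqrt L$.*
2. *For each $n=k^2$ there is a vector $c$ for which the three classes of inequalities of [4] together have no factor below $\frac13n^{1/4}$.*
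3. *No constant below $\sqrt{8/3}$ is a factor of the forest inequalities for all $n$ and $c$.*

*Proof* In each case we apply Lemma 3 and let $M\to\infty$.

1. Take the $n$ dyadic subintervals of $\{1,\dots,2^{L-1}\}$, with $z_i=|I_i|/2^{L-1}$ and $b_i=L^{-1/2}$. Then $b'z=\sqrt L$.

In a separated path forest, different paths cover disjoint sets of points. The sum of $z_j^2$ over all dyadic subintervals $I_j$ of $I_i$ is at most $2z_i^2$. Hence a path covering a fraction $f$ of the points has $\sum z_i^2\le2f^2$. It follows that $\nu(\hat T)\le\sqrt2$.

2. Take $k$ copies of each of $\{1\},\dots,\{k\}$, with $z_i=1$ and $b_i=k^{-1/2}$. Then $b'z=k^{3/2}$.

All three classes are special cases of [4, (11)], which has the form

$$\sqrt{\big((\Lambda_S(x,y)+\|z_{S'}\|)^+\big)^2+\|z_{S''}\|^2}\le t$$

for a partition $N=S\cup S'\cup S''$. Here $\Lambda_S$ is the tangent, at $x=y=1$, of $\sum_{i\in S}g_i$ for an edgeless forest that lists $S'$ and then $S$. A separated edgeless forest has at most $k$ vertices, so $\Lambda_S\le k+n/M$. The left side is therefore at most $(1+\sqrt2)k+n/M$.

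3. Take $I_i=\{i,\dots,i+m\}$, $z_i=1$ and $b_i=(m+1)^{-1/2}$. Put

$$\phi(\ell)=\frac3{8m}(\ell+m)^2-\frac m3=\ell+\frac3{8m}\Big(\ell-\frac m3\Big)^2.$$

Suppose a separated forest lies in a range of $\ell$ consecutive indices and omits $e$ of them. We claim that $\nu^2+e\le\phi(\ell)$. For an empty forest or a single path, $\nu^2+e=\ell$.

Otherwise, remove the root repeatedly until at least two trees remain. Split them into the first tree $T'$ and the rest $T''$, with values $\nu'$ and $\nu''$. By separation, the range splits into $\ell'$ indices containing $T'$, then $m$ indices, then $\ell''$ indices containing $T''$. Let $e'$ and $e''$ count the indices of the outer two ranges omitted by $T'$ and $T''$. By induction,

$$\nu^2+e=(\nu'+\nu'')^2+e'+e''+m\le\Big(\sqrt{\phi(\ell')}+\sqrt{\phi(\ell'')}\Big)^2+m\le\phi(\ell).$$

The last step is the triangle inequality for the vectors $(\sqrt{\phi(\ell')},\sqrt{m/3})$ and $(\sqrt{\phi(\ell'')},\sqrt{m/3})$.

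A universal factor is thus at least $n/\sqrt{(m+1)\phi(n)}$. Let $n\to\infty$ and then $m\to\infty$. □

## 5 The three-variable case

Say that $F$ *has a closed form* if there is a finite list of expressions such that, at each point of $\mathcal D$, $F$ is a value of one of them. The expressions may use $x$, $y$, arbitrary complex constants, arithmetic operations, and roots of any order with any choice of branch. The rule selecting the expression is unrestricted, so finite maxima and piecewise formulas are included.

**Theorem 3** *Let $c>0$. If $\sigma>0$ and $n\ge3$, or if $\sigma=0$ and $n\ge4$, then $F$ has no closed form.*

We first prove the algebraic fact needed. For indeterminates $A,B,C,D,\xi$, put $\alpha=A-\xi^2$, $\beta=(1+\xi)^2+D$ and

$$Q(\xi)=\big(B\xi^2\beta-C(1+\xi)^2\alpha-\alpha\beta\big)^2-4C(1+\xi)^2\alpha^2\beta .$$

This polynomial has degree 8 in $\xi$, with leading coefficient $(B+C+1)^2-4C$.

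**Lemma 4** *Over $\mathbb C(A,B,C,D)$, the polynomial $Q$ is irreducible and its Galois group contains the alternating group $\mathrm{Alt}(8)$.*

*Proof* View $Q$ as a quadratic in $B$. Its leading coefficient $\xi^4\beta^2$ is coprime to its constant term $\alpha^2(C(1+\xi)^2-\beta)^2$. Its discriminant is $C\beta$ times a nonzero square, so it is not a square. Irreducibility follows from Gauss's lemma.

Let $G$ be the Galois group over $\mathbb Q(A,B,C,D)$. Modulo the ideal $\mathfrak m=(3,A-1,B-1,C-1,D+1)$,

$$Q\equiv-(\xi-1)^3(\xi^5+\xi^4+\xi^2+1).$$

The quintic has no root in $\mathbb F_3$. Its remainders modulo the irreducible quadratics $\xi^2+1$, $\xi^2+\xi-1$ and $\xi^2-\xi-1$ are $\xi+1$, $\xi+1$ and $1$. It is therefore irreducible.

The roots of $Q$ are integral over $\mathbb Z[A,B,C,D]_{\mathfrak m}$. A decomposition group over $\mathfrak m$ maps onto the Galois group of the residue field extension [11, Chapter VII, Proposition 2.5]. Hence 5 divides $|G|$, and $G$ contains a 5-cycle.

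The group $G$ is transitive. It is primitive, because 5 divides neither $|S_2\wr S_4|$ nor $|S_4\wr S_2|$. By Jordan's theorem, a primitive group of degree $m$ containing a cycle of prime length at most $m-3$ contains $\mathrm{Alt}(m)$ [15, Theorem 13.9]. The group over $\mathbb C(A,B,C,D)$ is a transitive normal subgroup of $G$, so it too contains $\mathrm{Alt}(8)$. □

*Proof of Theorem 3* A closed form restricts to a closed form on every face of $\mathcal D$. On the face $x_i=y_i=0$, $F$ is the envelope without variable $i$. The same holds on the face $x_i=y_i=1$, with $\sigma^2$ replaced by $\sigma^2+c_i^2$. It thus suffices to treat $n=3$ and $\sigma>0$.

We first find an open set on which $Y_{13}\le c_1$ is the only active bound in (1). For small $\varepsilon>0$ put

$$b_2=b_3=\varepsilon,\qquad\theta_1^2=\frac{\sigma^2+c_1^2}{1-3\varepsilon^2/2},\qquad b_1=c_1/\theta_1 .$$

The functions (3) satisfy $q_2(\theta_1)<1<q_3(\theta_1)$ and $q_3(2\theta_1)<1$. The solutions of $q_k(\tau_k)=1$ therefore obey $\tau_2<\theta_1<\tau_3<\min\{c_2,c_3\}/\varepsilon$.

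Choose any $1>x_1>x_2>x_3>0$. Define $Y$ by (2), and $y$ by the equations of (1). The KKT conditions hold, with the desired active bound. The solution of (1) is unique and its value is continuous, so $Y$ and $b_i=Y_{ii}/\tau_i$ vary continuously with $(x,y)$. The strict inequalities persist on an open ball.

On this ball put $w_k=\lambda_k\tau_k$ and

$$s_1=\sigma\lambda_1,\quad s_2=\sigma\lambda_2,\quad s_3^2=(\sigma^2+c_1^2)x_3^2+z_3^2,\quad r_1=z_1-c_1x_3,\quad r_2=z_2 .$$

By (1) and (2), $b_1=r_1/(w_1+w_2)$, $b_2=r_2/(w_2+w_3)$ and

$$\frac{s_1^2}{w_1^2}+b_1^2=\frac{s_2^2}{w_2^2}+b_1^2+b_2^2=\frac{s_3^2}{w_3^2}+b_2^2=1.\tag{11}$$

Set $\xi=w_1/w_2$, $\zeta=w_3/w_2$ and $(A,B,C,D)=(s_1^2,r_2^2,s_3^2,r_1^2)/s_2^2$. Then (11) gives

$$(1+\zeta)^2=B\xi^2/\alpha,\qquad\zeta^2=C(1+\xi)^2/\beta .$$

Substituting in the identity $((1+\zeta)^2-\zeta^2-1)^2=4\zeta^2$ yields $Q(\xi)=0$.

Suppose $F$ has a closed form. Shrink the ball, one subexpression at a time, until each branch is undefined, identically zero, or analytic and nowhere zero. The product of the differences between $F$ and these finitely many branches vanishes. So on a smaller ball $F$ equals one analytic branch, which lies in a radical extension of $\mathbb C(x,y)$.

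That extension is algebraic, so it also contains the derivatives $\partial F/\partial y_i=c_ib_i$. By (11), $\xi^2=A(1-b_1^2-b_2^2)/(1-b_1^2)$. Thus $\xi$ lies in a radical extension of $\mathbb C(x,y)$.

Finally, $\mathbb C(x,y)$ is obtained from $\mathbb K=\mathbb C(A,B,C,D,\lambda_2,x_3)$ by adjoining the square roots $\lambda_1,r_1,r_2,z_3$. In particular, the six generators of $\mathbb K$ are algebraically independent, and Lemma 4 holds over $\mathbb K$. So an irreducible polynomial with nonsolvable Galois group has a root in a radical extension, a contradiction. □

**Remark 3** For $\sigma>0$ the threshold $n=3$ is exact. If $n=2$ and $x_1>x_2$, the only bound in (1) that can be active at a generic point is $Y_{12}\le c_1$. If it is inactive, $F$ agrees with the envelope of the unbounded set given in [10]. If it is active, then

$$F=\sigma(1-x_1)+\sqrt{\sigma^2(x_1-x_2)^2+(z_1-c_1x_2)^2}+\sqrt{(\sigma^2+c_1^2)x_2^2+z_2^2}.$$

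By continuity, these expressions and their symmetric versions cover $\mathcal D$. Note also that Theorem 3 concerns explicit formulas in the original variables. It does not exclude extended formulations, such as the disjunctive one [8]. □

## 6 Conclusions

Upper bounds on the continuous variables rule out an exact formula in radicals for the convex hull, except in the smallest dimensions. Nested square roots still come within an absolute constant of the envelope, provided that nesting and adding alternate along a forest. Restricting the trees to paths costs a factor of order $\sqrt{\log n}$ in the worst case.

The best constant for forests lies between $\sqrt{8/3}$ and $1+\ln4$, and we have not determined it. Our separation procedure is approximate and takes its ordering from the convex problem (1). A combinatorial rule for this ordering, and a computational evaluation of the inequalities, remain open.
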